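# Rank-1 Attenuation of Fréchet Audio Distance via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\varepsilon$ of a Gaussian distribution collapses onto one distant point, Fréchet Audio Distance (FAD) obeys an upper bound quadratic in $\varepsilon$, while discrete optimal transport obeys a lower bound linear in $\varepsilon$. This is the main theorem of Jeong (2026). We give a simpler proof, in which Jensen's inequality and one Gaussian integral replace order statistics, concentration of quadratic forms and a counting argument. The proof improves both bounds. It also replaces the hypothesis of a sufficiently distant outlier by an explicit condition whose logarithmic order is optimal. Separately, we show that two phrases of the printed theorem that go beyond its original proof are false.

## 1 Introduction

FAD [9] compares generated and reference audio through the means and covariances of their embeddings. A generator that occasionally repeats one artifact barely changes these moments. Jeong [8, Theorem 1] quantified this by contaminating a Gaussian with a point mass and comparing FAD with the empirical 2-Wasserstein distance. Most of the proof concerns the transport lower bound. It sorts the reference points by distance to the outlier and controls how many fall inside a ball.

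We instead average a Gaussian kernel, centred at the outlier, over the reference sample. If the outlier could be supplied with mass cheaply, Jensen's inequality would force this average to be large. But its expectation is an explicit product, and that product is small.

This note makes three contributions: *(i)* a short, self-contained proof of both bounds, with better constants and explicit thresholds (Theorem 1); *(ii)* the resulting statements about the attenuation ratio, the transport scale and the Sinkhorn divergence (Corollary 1); *(iii)* counterexamples that settle how the constants in the theorem must be read (Section 5). The whole proof of Theorem 1 is in Appendices A.1–A.3.

## 2 Related work

FAD evaluates the closed-form Wasserstein distance between Gaussians [5], which is a lower bound on the Wasserstein distance between any two laws with the same moments [7]. Recent studies examine which changes Fréchet and kernel metrics fail to detect [4, 12]. The only earlier proof of the rank-1 theorem that we know is [8, Appendix A.2]. We keep two of its starting points: both covariances are diagonal in one basis, and only the mass sent to the outlier needs to be charged.

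Our tools are classical. Bounding an expected distortion from below through its Laplace transform is the idea behind the Gibbs variational inequality and the Shannon lower bound in rate–distortion theory [2]. Bansal et al. [1, Appendix H.2] note in that setting that it can improve on a small-ball argument. The Laplace transform of a Gaussian quadratic form is also the usual route to $\chi^2$ tail bounds [10]. Finally, the order-statistic sum in [8] is, up to normalisation, the squared distance to a measure of Chazal et al. [3], and Phillips et al. [11] proposed Gaussian kernel averages as an alternative to that distance in geometric inference. Our contribution is to apply these ideas to the contamination theorem.

## 3 FAD and transport under rank-1 contamination

### 3.1 The two distances and the contamination model

For laws $P,Q$ on $\mathbb R^d$ with finite second moments, $W_2^2(P,Q)$ is the infimum of $\mathbb E\|X-Y\|^2$ over all couplings $X\sim P$, $Y\sim Q$. In terms of their means and covariances,
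$$
\mathrm{FAD}(P,Q)=\|m_P-m_Q\|^2+\mathrm{Tr}\Bigl(\Sigma_P+\Sigma_Q-2\bigl(\Sigma_P^{1/2}\Sigma_Q\Sigma_P^{1/2}\bigr)^{1/2}\Bigr).\tag{1}
$$

Let $\mu=\mathcal N(0,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\sigma^2=\sigma_1^2\ge\dots\ge\sigma_d^2\ge0$ and leading unit eigenvector $v_1$. Write $T=\mathrm{Tr}\,\Sigma$ and $r_{\rm eff}=T/\sigma^2$. For $0<\varepsilon\le 1/2$ and $c_0\ge1$, set
$$
L=c_0\sigma,\qquad o=Lv_1,\qquad \nu=(1-\varepsilon)\mu+\varepsilon\delta_o .
$$

Let $P_n$ and $Q_n$ be the empirical measures of $n$ i.i.d. draws from $\mu$ and $\nu$. The proof in [8] uses a *planted* variant, in which $\lceil\varepsilon n\rceil$ points of $Q_n$ equal $o$ and the rest are i.i.d. from $\mu$. We cover both models, and do not need the two samples to be independent of each other.

### 3.2 The attenuation theorem

**Theorem 1** (Quadratic versus linear response; proof in Appendix A.3).

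*(i) With $C_1=1+c_0^2/2$,*
$$
\mathrm{FAD}(\mu,\nu)\le\varepsilon^2\bigl(C_1L^2+\tfrac12T\bigr).
$$

*(ii) Suppose that $n\ge64/\varepsilon$ and*
$$
r_{\rm eff}+c_0^2\ \ge\ 12\log(6/\varepsilon).\tag{2}
$$
*Then, with probability at least $1/2$,*
$$
W_2^2(P_n,Q_n)\ \ge\ \tfrac14\varepsilon(T+L^2)\ \ge\ \tfrac14\varepsilon T .
$$
*In the planted model, any $n\ge1$ is allowed.*

The proof in [8] gives $C_1=2+c_0^2$ and the lower bound $c_1\varepsilon T$ with $c_1=1/4$, for $c_0$ large in terms of $\varepsilon$ and $r_{\rm eff}$. Here $c_0^2\ge12\log(6/\varepsilon)$ suffices for every spectrum. If $r_{\rm eff}\ge12\log(6/\varepsilon)$, every $c_0\ge1$ is allowed.

To state the consequences, recall the Sinkhorn divergence [6] with regularisation $\eta>0$:
$$
\begin{aligned}
S_\eta(P,Q)&=\mathrm{OT}_\eta(P,Q)-\tfrac12\mathrm{OT}_\eta(P,P)-\tfrac12\mathrm{OT}_\eta(Q,Q),\\
\mathrm{OT}_\eta(P,Q)&=\inf_{\gamma}\Bigl\{\int\|x-y\|^2\,d\gamma+\eta\,\mathrm{KL}(\gamma\,\|\,P\otimes Q)\Bigr\},
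\end{aligned}
$$
where $\gamma$ ranges over couplings of $P$ and $Q$.

**Corollary 1** (Ratio, scale and regularisation slack; proof in Appendix A.4). *Assume the hypotheses of Theorem 1(ii).*

*(a) With probability at least $1/2$,*
$$
\frac{\mathrm{FAD}(\mu,\nu)}{W_2^2(P_n,Q_n)}\le\varepsilon\,\min\Bigl\{2+4C_1\frac{c_0^2}{r_{\rm eff}},\ 4C_1\Bigr\}.
$$

*(b) As $n\to\infty$, $W_2^2(P_n,Q_n)\to W_2^2(\mu,\nu)$ in probability, and*
$$
\frac{\varepsilon T}{4}\le W_2^2(\mu,\nu)\le(1+c_0^2)\,\varepsilon T,
\qquad
\frac\varepsilon4\le\frac{\mathrm{FAD}(\mu,\nu)}{W_2^2(\mu,\nu)}\le4C_1\varepsilon .
$$

*(c) For every realisation of the samples, $|S_\eta(P_n,Q_n)-W_2^2(P_n,Q_n)|\le\eta\log n$.*

Treating $c_0$ as a constant, as [8] does, the transport cost therefore has scale $\Theta(\varepsilon T)$ and the ratio has scale $\Theta(\varepsilon)$, with implied constants independent of the spectrum. The Sinkhorn divergence has the transport scale up to the slack in (c).

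## 4 Method

The transport bound comes from two estimates on the integral of a single function,
$$
k(x)=\exp\Bigl(-\frac{\|x-o\|^2}{2\sigma^2}\Bigr).
$$

### 4.1 The coupling: Jensen's inequality at the atom

**Proposition 1** (Cost of supplying an atom; proof in Appendix A.1). *If $P,Q$ have finite second moments and $q=Q(\{o\})>0$, then*
$$
W_2^2(P,Q)\ \ge\ 2\sigma^2q\,\log\frac{q}{\int k\,dP}.
$$

This inequality is deterministic, so it applies directly to $P_n$ and $Q_n$. It depends on $P_n$ only through a sample mean, whose expectation is $\int k\,d\mu$.

### 4.2 The reference: one Gaussian integral

**Proposition 2** (Kernel mass at the outlier; proof in Appendix A.2).
$$
\int k\,d\mu\ \le\ \exp\Bigl(-\frac{T+L^2}{4\sigma^2}\Bigr).
$$

For the population laws, the two propositions immediately give
$$
W_2^2(\mu,\nu)\ \ge\ \varepsilon\Bigl(\tfrac12(T+L^2)-2\sigma^2\log\tfrac1\varepsilon\Bigr).\tag{3}
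$$
Theorem 1(ii) is the same calculation with two sample means in place of their expectations.

## 5 Discussion

**Comparison of the proofs.** For the transport bound, [8] reduces to order statistics, computes the mean and variance of a noncentral quadratic form, invokes a Hanson–Wright or Chernoff tail bound, and converts a count of nearby points back into a cost. Propositions 1 and 2 replace all four steps, and each is proved in a few lines. For the FAD bound, one scalar inequality handles every eigendirection. The only results that Theorem 1 quotes are the inequalities of Jensen, Markov and Chebyshev. The last is needed only for i.i.d. contamination, which the original proof does not treat.

**Two corrections to the printed statement.** First, the statement in [8] says that a flat spectrum reduces the ratio to $O(\varepsilon/d)$. Its appendix derives $O(\varepsilon/d)+O(\varepsilon)$, which Corollary 1(a) recovers. The second term cannot be removed, because by Corollary 1(b) the large-sample ratio is at least $\varepsilon/4$ in every dimension.

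Second, the statement calls $C_1$ and $c_1$ absolute, although its proof lets $C_1$ depend on $c_0$ and lets $c_0$ depend on $\varepsilon$. When $r_{\rm eff}\ge12\log(6/\varepsilon)$, Theorem 1 with a fixed numerical $c_0$ does give absolute constants. In general no proof can.

**Proposition 3** (Necessity of the threshold; proof in Appendix A.5). *Let $\Sigma=I_d$.*

*(a) If $\varepsilon\to0$ with $d+c_0^2=o(\log(1/\varepsilon))$, then $W_2^2(\mu,\nu)/(\varepsilon T)\to0$. Thus the logarithmic order in (2) cannot be lowered.*

*(b) Let $d=1$ and fix any $C_1,c_1>0$. For all small enough $\varepsilon$, no $c_0\ge1$ satisfies both $\mathrm{FAD}(\mu,\nu)\le\varepsilon^2(C_1L^2+T/2)$ and $\mathbb P\bigl(W_2^2(P_n,Q_n)\ge c_1\varepsilon T\bigr)\ge1/2$ for all large $n$.*

Proposition 3 is not used in the proof of Theorem 1 or Corollary 1.

## 6 Limitations and future work

We have not optimised the numbers $12$ and $64$. Condition (2) has the right order for the worst spectrum, but particular spectra may need less. The upper bound on the transport cost in Corollary 1(b) is a large-sample statement, and we give no rate of convergence; [8] proves no upper bound on this cost. As in [8], FAD is evaluated on the population laws. Since Proposition 1 holds for arbitrary $P$, extending the transport bound to non-Gaussian references requires only a substitute for Proposition 2.

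## 7 Conclusion

The FAD bound follows from a scalar estimate on square roots. The transport bound follows from applying Jensen's inequality at the outlier and integrating one Gaussian kernel. Together they prove the rank-1 attenuation theorem with explicit constants, in both sampling models.

## Appendix A. Proofs

Rescaling space by $1/\sigma$ divides $\mathrm{FAD}$, $W_2^2$, $T$ and $L^2$ by $\sigma^2$. We therefore assume $\sigma=1$, so that $L=c_0\ge1$ and $T=r_{\rm eff}\ge1$. Put $M=T+L^2$.

### A.1 Proof of Proposition 1 (cost of supplying an atom)

Let $(X,Y)$ be any coupling of $P$ and $Q$. Its cost $C=\mathbb E\|X-Y\|^2$ is at least $q\,\mathbb E[\|X-o\|^2\mid Y=o]$. By Jensen's inequality,
$$
\int k\,dP\ \ge\ q\,\mathbb E\bigl[e^{-\|X-o\|^2/2}\bigm|Y=o\bigr]\ \ge\ q\,e^{-C/(2q)} .
$$
Solve for $C$ and take the infimum over couplings. $\square$

### A.2 Proof of Proposition 2 (kernel mass at the outlier)

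If $\xi$ is a centred real Gaussian with variance $s\ge0$, completing the square gives $\mathbb E\,e^{-(\xi-b)^2/2}=(1+s)^{-1/2}e^{-b^2/(2+2s)}$. In an eigenbasis of $\Sigma$, the coordinates are independent under $\mu$, the first has variance $1$, and $o=(L,0,\dots,0)$. Hence
$$
\int k\,d\mu=e^{-L^2/4}\prod_{i=1}^d(1+\sigma_i^2)^{-1/2}\ \le\ e^{-L^2/4}\,e^{-T/4},
$$
because $\log(1+s)\ge s/2$ on $[0,1]$. $\square$

### A.3 Proof of Theorem 1 (quadratic versus linear response)

*Part (i).* The law $\nu$ has mean $\varepsilon Lv_1$ and covariance $(1-\varepsilon)(\Sigma+\varepsilon L^2v_1v_1^\top)$. Contamination thus preserves the eigenbasis, multiplying the first eigenvalue by $a=(1-\varepsilon)(1+\varepsilon L^2)$ and the others by $1-\varepsilon$. By (1),
$$
\mathrm{FAD}(\mu,\nu)=\varepsilon^2L^2+(\sqrt a-1)^2+(T-1)\bigl(\sqrt{1-\varepsilon}-1\bigr)^2.\tag{4}
$$
Both multipliers are at least $1/2$, and for $t\ge1/2$,
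$$
(\sqrt t-1)^2=\frac{(t-1)^2}{(\sqrt t+1)^2}\le\frac{(t-1)^2}{2}.
$$
Also $|a-1|=\varepsilon\,|(1-\varepsilon)L^2-1|\le\varepsilon L^2$, since $L\ge1$. Therefore $\mathrm{FAD}(\mu,\nu)\le\varepsilon^2(L^2+L^4/2+T/2)$, which is (i).

*Part (ii).* Let $q=Q_n(\{o\})$ and $Z=\int k\,dP_n$. Proposition 2 gives $\mathbb EZ\le e^{-M/4}$. In the i.i.d. model, $q$ has mean $\varepsilon$ and variance at most $\varepsilon/n$. By the inequalities of Markov and Chebyshev,
$$
\mathbb P\bigl(Z>4e^{-M/4}\bigr)\le\frac14,\qquad
\mathbb P\Bigl(q<\frac{3\varepsilon}4\Bigr)\le\frac{16}{\varepsilon n}\le\frac14 .
$$
In the planted model, the second probability is zero for every $n$. So with probability at least $1/2$ neither event occurs, and then (2) gives
$$
\log\frac qZ\ \ge\ \frac M4-\log\frac{16}{3\varepsilon}\ \ge\ \frac M4-\frac M{12}=\frac M6 .
$$
Proposition 1 now yields $W_2^2(P_n,Q_n)\ge2\cdot\frac{3\varepsilon}4\cdot\frac M6=\frac{\varepsilon M}4$. $\square$

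### A.4 Proof of Corollary 1 (ratio, scale and regularisation slack)

*(a)* On the event of Theorem 1(ii), the ratio is at most $4\varepsilon(C_1L^2+T/2)/M$. Use $M\ge T$ for the first bound and $C_1L^2+T/2\le C_1M$ for the second.

*(b)* Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [14, Theorem 6.9]. In either sampling model, the law of large numbers therefore gives $W_2(P_n,\mu)\to0$ and $W_2(Q_n,\nu)\to0$ in probability. The triangle inequality gives the stated limit. This step does not use (2).

Draw $X\sim\mu$ and, independently with probability $\varepsilon$, move it to $o$. This couples $\mu$ with $\nu$ at cost $\varepsilon\,\mathbb E\|X-o\|^2=\varepsilon M$. Together with (2) and (3), this shows
$$
\tfrac14\varepsilon M\le W_2^2(\mu,\nu)\le\varepsilon M .
$$
Since $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$ and $L\ge1$, equation (4) and Theorem 1(i) give
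$$
\tfrac14\varepsilon^2M\le\varepsilon^2\bigl(L^2+\tfrac14(T-1)\bigr)\le\mathrm{FAD}(\mu,\nu)\le C_1\varepsilon^2M .
$$
The claims follow from these two displays and $T\le M\le(1+c_0^2)T$.

*(c)* If $P$ has at most $n$ atoms and $\gamma$ couples $P$ with $Q$, then $\mathrm{KL}(\gamma\,\|\,P\otimes Q)$ is a mutual information. It lies between $0$ and the entropy of $P$, which is at most $\log n$. Hence $0\le\mathrm{OT}_\eta(P,Q)-W_2^2(P,Q)\le\eta\log n$. Apply this to the three terms of $S_\eta(P_n,Q_n)$. $\square$

### A.5 Proof of Proposition 3 (necessity of the threshold)

*(a)* We use Talagrand's inequality [13]: for $\mu=\mathcal N(0,I_d)$ and every probability measure $\nu'$, one has $W_2^2(\mu,\nu')\le2\,\mathrm{KL}(\nu'\|\mu)$.

Fix $s\in(0,1]$ and spread out the atom by setting $\rho=\mathcal N(o,s^2I_d)$ and $\nu'=(1-\varepsilon)\mu+\varepsilon\rho$. Then $W_2^2(\nu',\nu)\le\varepsilon s^2d$. The inequality $\log t\le t-1$ and a Gaussian integration give
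$$
\begin{aligned}
\mathrm{KL}(\nu'\|\mu)&\le\int\Bigl(\frac{d\nu'}{d\mu}-1\Bigr)^2d\mu
\le\varepsilon^2\int\Bigl(\frac{d\rho}{d\mu}\Bigr)^2d\mu\\
&=\varepsilon^2\,\frac{e^{c_0^2/(2-s^2)}}{\bigl(s^2(2-s^2)\bigr)^{d/2}}
\le\varepsilon^2s^{-d}e^{c_0^2}.
\end{aligned}
$$
Since $T=d\ge1$, the triangle inequality yields
$$
\frac{W_2(\mu,\nu)}{\sqrt{\varepsilon T}}\le s+\bigl(2\varepsilon\,s^{-d}e^{c_0^2}\bigr)^{1/2}.
$$
If $d+c_0^2=o(\log(1/\varepsilon))$, the last term tends to zero for each fixed $s$. As $s$ is arbitrary, (a) follows.

*(b)* Suppose that the FAD bound holds with $d=1$, and put $K=\sqrt{C_1+1/2}$. By (4), $\sqrt a\le1+\varepsilon Kc_0$. Squaring and rearranging gives
$$
(1-\varepsilon-\varepsilon K^2)\,c_0^2\le1+2Kc_0\le(1+2K)\,c_0 .
$$
Thus $c_0\le2(1+2K)$ once $\varepsilon(1+K^2)\le1/2$. The estimate in (a) is uniform over this bounded range of $c_0$, so $W_2^2(\mu,\nu)<c_1\varepsilon T$ for all small enough $\varepsilon$. The convergence proved in Appendix A.4 then gives $\mathbb P\bigl(W_2^2(P_n,Q_n)\ge c_1\varepsilon T\bigr)\to0$ as $n\to\infty$. $\square$
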